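# Incremental Skip-gram on Arbitrary Text: A Contraction Inequality and a Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines what the incremental skip-gram model with negative sampling (SGNS) learns when its training text is not stationary. We prove that the effect of word order has a fixed sign. For every text and every smoothing parameter $0<\alpha\le1$, the matrix of expected negative samples has non-negative $2\times2$ principal minors. Consequently, when the dimension is at least the vocabulary size, incremental training lowers the optimal value of $(\mathbf t_v-\mathbf t_w)\cdot(\mathbf c_v-\mathbf c_w)$ for every pair of distinct words whose batch value is finite. These powers are the only continuous smoothing functions, vanishing just at zero, that satisfy the inequality. A quantitative form of the inequality gives a converse to the known consistency theorem: over a finite vocabulary, the incremental and batch objectives agree asymptotically if and only if word frequencies do not drift. The same criterion holds for the optimal solutions when all word pairs co-occur at positive rates and the dimension exceeds the rank of the shifted PMI matrix.

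## 1 Introduction

SGNS (Mikolov et al., 2013) draws negative samples from a smoothed unigram distribution, which is normally computed in a separate pass over the text. Kaji and Kobayashi (2017) removed this pass by using the counts accumulated so far. They justified the resulting *incremental SGNS* by arguing that, for a stationary source, its optimal solution is asymptotically optimal for the batch objective as well.

However, incremental training is most attractive when the text changes over time. Each word then meets the noise distributions of the periods in which it happens to occur. One would expect the resulting errors to have either sign, and to cancel for some word orders. Neither the direction of the error nor the necessity of stationarity appears to have been studied.

This paper shows that the error has a direction. Call $(\mathbf t_v-\mathbf t_w)\cdot(\mathbf c_v-\mathbf c_w)$ the *separation* of two words, where $\mathbf t$ and $\mathbf c$ are the target and context embeddings. We obtain the following results for smoothing parameters $0<\alpha\le1$.

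- **Contraction.** If the dimension is at least the vocabulary size, incremental SGNS lowers every finite optimal separation between distinct words, on every text. The decrease is bounded below in terms of how differently the two words are spread over time (Theorem 3 and Corollary 4).
- **Uniqueness.** The underlying inequality fails for every $\alpha>1$, and for every other continuous smoothing function that vanishes only at zero (Theorem 5).
- **No cancellation.** A frequency drift of size $\delta$ forces a discrepancy of order at least $\delta^3$ between the objectives. The exponent is sharp, and the constant is independent of the vocabulary when $\alpha=1$ (Theorem 6).
- **A converse.** Over a finite vocabulary and in any dimension, vanishing drift is necessary and sufficient for the objectives to agree. Under the co-occurrence and rank conditions in the abstract, it is necessary and sufficient for a vanishing optimality gap (Theorem 7).

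We also give a single-pass replay rule whose expected loss is exactly proportional to the batch objective (Section 4). Like the analysis of Kaji and Kobayashi, ours concerns objectives with exact word counts. It does not address SGD iterates or vocabulary pruning.

## 2 Incremental SGNS Overview

Let $w_1,\dots,w_n$ be a text over a vocabulary $\mathcal W$ of size $V$. Write $f_i(v)$ for the count of $v$ among the first $i$ words, and put

$$
Z_i=\sum_v f_i(v)^\alpha,\qquad q_i(v)=\frac{f_i(v)^\alpha}{Z_i},\qquad p(v)=\frac{f_n(v)}n,\qquad q=q_n .
$$

Unless stated otherwise, $0<\alpha\le1$. The parameter $\theta$ consists of vectors $\mathbf t_w,\mathbf c_w\in\mathbb R^d$, which define scores $s_{w,v}=\mathbf t_w\cdot\mathbf c_v$. Let $C(w,v)$ count the positive pairs with target $w$ and context $v$ within a window of size $c$. With $k$ negative samples per pair, each position receives $K=2ck$ negative samples.

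Batch SGNS draws these samples from $q_n$, whereas incremental SGNS draws them from $q_i$ at position $i$. The expected numbers of negative pairs are therefore $KN_{\rm B}$ and $KN_{\rm I}$, where

$$
N_{\rm B}(w,v)=f_n(w)q_n(v),\qquad N_{\rm I}(w,v)=\sum_{i:\,w_i=w}q_i(v).
$$

With $\ell(s)=\log(1+e^{-s})$, the two objectives are

$$
\mathcal L_\bullet(\theta)=\frac1n\sum_{w,v}\Big[C(w,v)\,\ell(s_{w,v})+KN_\bullet(w,v)\,\ell(-s_{w,v})\Big],\qquad \bullet\in\{{\rm B},{\rm I}\}.
$$

When $d\ge V$, the scores can be chosen independently of each other. As observed by Levy and Goldberg (2014), each pair with $C(w,v)>0$ then has the optimal score

$$
s_{w,v}=\log\frac{C(w,v)}{KN_\bullet(w,v)}. \tag{1}
$$

If the infimum is not attained, optimal scores are understood as limits along minimizing sequences. For batch SGNS, (1) is the *shifted PMI matrix* (PMI stands for pointwise mutual information).

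## 3 Theoretical Analysis

We first express the effect of word order through $N_{\rm I}$ (Section 3.1) and prove an inequality for pairs of increasing sequences (Section 3.2). It yields the contraction (Section 3.3) and the converse (Sections 3.4 and 3.5). Section 3.6 treats mini-batches.

### 3.1 Objective difference

Let $D=(N_{\rm I}-N_{\rm B})/n$, and let $\|D\|_1$ be the sum of its absolute entries. The entries of $D$ sum to zero, and

$$
\Delta\mathcal L(\theta)=\mathcal L_{\rm B}(\theta)-\mathcal L_{\rm I}(\theta)=-K\sum_{w,v}D(w,v)\,\ell(-s_{w,v}). \tag{2}
$$

**Definition 1.** The *separation* of $v$ and $w$ is

$$
\operatorname{sep}(v,w)=(\mathbf t_v-\mathbf t_w)\cdot(\mathbf c_v-\mathbf c_w)=s_{v,v}+s_{w,w}-s_{v,w}-s_{w,v}.
$$

It depends only on the scores, and it is the squared Euclidean distance when target and context embeddings coincide. In general it can be negative.

**Definition 2.** For words that occur in the text, let $x_v(i)=f_i(v)/f_n(v)$ and

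$$
h(v,w)=\max_i|x_v(i)-x_w(i)|,\qquad
\kappa(v,w)=\log\frac{N_{\rm I}(v,v)N_{\rm I}(w,w)}{N_{\rm I}(v,w)N_{\rm I}(w,v)} .
$$

Thus $h$ is the Kolmogorov–Smirnov distance between the occurrence times of the two words. The numerator in $\kappa$ is positive, and $\kappa=+\infty$ if the denominator vanishes.

For any sequence, write $\dot X_i=X_i-X_{i-1}$. The ratio of the two negative counts is

$$
R(w,v)=\frac{N_{\rm I}(w,v)}{N_{\rm B}(w,v)}=\sum_{i=1}^n\omega_i\,x_v(i)^\alpha\,\dot x_w(i),\qquad \omega_i=\frac{Z_n}{Z_i}. \tag{3}
$$

Since $N_{\rm B}$ has rank one, $\kappa$ is unchanged when $N_{\rm I}$ is replaced by $R$.

### 3.2 An inequality for increasing sequences

Our approach is to bound each term of a sum below by the increment of a non-negative potential. For $x\ge y\ge0$, define

$$
B(x,y)=B(y,x)=\int_y^x(x^\alpha-u^\alpha)\,du .
$$

On $[0,1]^2$ we have $B(x,y)\ge\frac\alpha2(x-y)^2$, because $u\mapsto u^\alpha$ has slope at least $\alpha$ on $(0,1]$.

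**Lemma 1.** *If $0\le x'\le x\le1$ and $0\le y'\le y\le1$, then*

$$
(x^\alpha-y^\alpha)\big[(x-x')-(y-y')\big]\ \ge\ B(x,y)-B(x',y')+\tfrac{\alpha(1-\alpha)}2(x-y)_+^2\,(x-x').
$$

*Proof.* For $x>y>0$ we have

$$
B_x=\alpha x^{\alpha-1}(x-y),\qquad B_y=-(x^\alpha-y^\alpha).
$$

These derivatives extend continuously to the boundary and vanish on the diagonal, so $B$ is $C^1$. With $r=y/x$, we also have $B_{yy}=\alpha y^{\alpha-1}>0$ and

$$
B_{xx}B_{yy}-B_{xy}^2=\alpha^2x^{2\alpha-2}\big[(\alpha+(1-\alpha)r)\,r^{\alpha-1}-1\big]\ge0
$$

by the weighted AM–GM inequality. A $C^1$ function that is convex on each side of a line is convex. Hence

$$
B(x,y)-B(x',y')\le B_x(x,y)(x-x')+B_y(x,y)(y-y').
$$

If $x\ge y$, Taylor's theorem gives $B_x\le x^\alpha-y^\alpha-\frac{\alpha(1-\alpha)}2(x-y)^2$, and the claim follows. If $x<y$, the same calculation applies with the variables exchanged, and we discard its non-negative remainder. ∎

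**Lemma 2.** *Let $(X_i)_{i=0}^n$ and $(Y_i)_{i=0}^n$ be non-decreasing sequences in $[0,1]$ that start at $0$. Let $0\le\eta\le1$. Suppose that $\omega_n\ge1$ and*

$$
\omega_i-\omega_{i+1}\ge\eta\max(\dot X_{i+1},\dot Y_{i+1})\qquad(1\le i<n).
$$

*Then, with $H=\max_i|X_i-Y_i|$,*

$$
\sum_{i=1}^n\omega_i(X_i^\alpha-Y_i^\alpha)(\dot X_i-\dot Y_i)\ \ge\ \frac\alpha6(1-\alpha+\eta)H^3 .
$$

*Proof.* By symmetry, assume $H=X_m-Y_m$ with $m\ge1$. Set $\omega_{n+1}=0$ and $X_{n+1}=Y_{n+1}=1$, so that the condition on the weights also holds at $i=n$. By Lemma 1, summation by parts and $\omega_i\ge1$, the sum is at least

$$
\sum_{i=1}^n(\omega_i-\omega_{i+1})B(X_i,Y_i)+\frac{\alpha(1-\alpha)}2\sum_{i=1}^n(X_i-Y_i)_+^2\dot X_i .
$$

In the first sum, keep the terms with $i\ge m$ and use $X_i\ge X_m$. They contribute at least

$$
\frac{\alpha\eta}2\sum_{i=m}^n(X_m-Y_i)_+^2(Y_{i+1}-Y_i)\ge\frac{\alpha\eta}2\int_{Y_m}^{X_m}(X_m-u)^2du=\frac{\alpha\eta}6H^3 .
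$$

In the second sum, keep the terms with $i\le m$ and use $Y_i\le Y_m$:

$$
\sum_{i=1}^m(X_i-Y_m)_+^2\dot X_i\ge\int_{Y_m}^{X_m}(u-Y_m)^2du=\frac{H^3}3 .
$$

Adding the two bounds proves the lemma. ∎

### 3.3 Contraction

For two words, put

$$
\gamma(v,w)=\frac\alpha6\Big(1-\alpha+\alpha\min\{q(v),q(w)\}\Big)\ \ge\ \frac\alpha6\min\{q(v),q(w)\}.
$$

**Theorem 3.** *For every text, every $0<\alpha\le1$, and any two distinct words $v,w$ in the text,*

$$
\kappa(v,w)\ \ge\ \frac{\gamma(v,w)\,h(v,w)^3}{8\min\{R(v,v),R(w,w)\}}\ \ge\ \frac\alpha{48}\,q(v)\,q(w)\,h(v,w)^3 .
$$

*In particular, $N_{\rm I}(v,v)N_{\rm I}(w,w)\ge N_{\rm I}(v,w)N_{\rm I}(w,v)$.*

*Proof.* For every word $u$ in the text and every $1\le i<n$, the weights in (3) satisfy

$$
\omega_i-\omega_{i+1}\ge\frac{Z_{i+1}-Z_i}{Z_n}\ge q(u)\big(x_u(i+1)^\alpha-x_u(i)^\alpha\big)\ge\alpha\,q(u)\,\dot x_u(i+1).
$$

For $0<b\le1$, we can therefore apply Lemma 2 with $X=x_v$, $Y=b\,x_w$ and $\eta=\alpha\min\{q(v),q(w)\}$. Expanding the sum by (3) gives

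$$
R(v,v)+b^{1+\alpha}R(w,w)-bR(w,v)-b^\alpha R(v,w)\ \ge\ \gamma(v,w)H^3, \tag{4}
$$

where $H=\max_i|x_v(i)-b\,x_w(i)|$. Taking $i=n$ shows that $H\ge1-b$. Hence $h(v,w)\le H+(1-b)\le2H$.

We may assume that $\kappa$ is finite and that $R(v,v)\le R(w,w)$. Choose $b$ so that $b^{1+\alpha}R(w,w)=R(v,v)$. The AM–GM inequality then gives

$$
bR(w,v)+b^\alpha R(v,w)\ge2\sqrt{b^{1+\alpha}R(w,v)R(v,w)}=2R(v,v)e^{-\kappa/2}.
$$

The left side of (4) is thus at most $2R(v,v)(1-e^{-\kappa/2})\le R(v,v)\kappa$. This proves the first inequality. The second follows from $R(u,u)\le1/q(u)$, which holds because $q_i(u)\le1$. ∎

**Corollary 4.** *Let $d\ge V$, and let $v\ne w$ be words for which $C(v,v)$, $C(w,w)$, $C(v,w)$ and $C(w,v)$ are positive. The optimal separations satisfy*

$$
\operatorname{sep}_{\rm I}(v,w)=\operatorname{sep}_{\rm B}(v,w)-\kappa(v,w)\ <\ \operatorname{sep}_{\rm B}(v,w)=\log\frac{C(v,v)C(w,w)}{C(v,w)C(w,v)} .
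$$

*Proof.* Substitute (1) into Definition 1. The inequality is strict because $x_v$ and $x_w$ differ at the first occurrence of either word, so that $h(v,w)>0$. ∎

The batch value is the same for every $k$ and every fixed noise distribution with full support. Retuning batch SGNS therefore cannot reproduce the contraction.

The next theorem shows that the inequality singles out exactly the family of noise distributions used by SGNS.

**Theorem 5.** *Let $\phi:[0,1]\to[0,\infty)$ be continuous and vanish only at $0$. Define $N_{\rm I}$ using $q_i(v)\propto\phi(f_i(v)/i)$. Then $\kappa(v,w)\ge0$ for all texts and all pairs of words if and only if $\phi(x)=\phi(1)x^\alpha$ for some $0<\alpha\le1$.*

*Proof.* Sufficiency is Theorem 3. Necessity is proved in Appendix A, using texts over three words. ∎

### 3.4 Drift cannot cancel

**Definition 3.** The *drift* of the text is

$$
\delta=\max_{i\le n}\frac1n\Big\|f_i-\frac in f_n\Big\|_1 .
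$$

Small drift clearly makes $D$ small. The reverse implication is less evident, since each entry of $D$ is a time average of terms with both signs.

**Theorem 6.** *For every text and every $0<\alpha\le1$,*

$$
\frac{\alpha\,\delta^3}{48V^5}\ \le\ \|D\|_1\ \le\ 2V^{1-\alpha}\int_0^1\min\{2,\delta/t\}^\alpha\,dt .
$$

*If $\alpha=1$, then $\|D\|_1\ge\delta^3/48$ for every vocabulary size.*

*Proof.* We prove the general lower bound here and the other two bounds in Appendix B. Discard the words that do not occur, and let $w$ be a most frequent word. Since $i/n=\sum_vp(v)x_v(i)$, we have

$$
\delta=\max_i\sum_vp(v)\Big|x_v(i)-\frac in\Big|\le2\sum_vp(v)h(v,w). \tag{5}
$$

If $\delta>0$, some $v\ne w$ therefore satisfies $p(v)h(v,w)\ge\delta/(2V)$.

Apply (4) with $b=1$. Each of its four ratios differs from $1$ by at most the corresponding entry of $|D|$ divided by $p(v)q(v)$. Using $q(v)\ge p(v)/V$, we obtain

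$$
\|D\|_1\ge p(v)q(v)\gamma(v,w)h(v,w)^3\ge\frac\alpha{6V^2}\big(p(v)h(v,w)\big)^3\ge\frac{\alpha\delta^3}{48V^5}. \qquad ∎
$$

The upper bound is $O(\delta^\alpha)$ for fixed $V$ and $\alpha<1$, and it is $O(\delta\log(4/\delta))$ for $\alpha=1$. Section 5 shows that the exponent $3$ is sharp and that some dependence on $V$ is unavoidable when $\alpha<1$.

### 3.5 Agreement with batch SGNS

Now fix an infinite word sequence over a finite vocabulary and let $n\to\infty$. No probabilistic model is assumed. Let $\theta^*$ and $\hat\theta$ minimize $\mathcal L_{\rm B}$ and $\mathcal L_{\rm I}$ in dimension $d$, and let $S^\circ=\log(C/(KN_{\rm B}))$, taken entrywise, be the shifted PMI matrix. All of these depend on $n$.

**Theorem 7.** *Let $0<\alpha\le1$ and $d\ge1$.*

*(a) $\Delta\mathcal L(\theta)\to0$ for every fixed $\theta$ if and only if $\delta\to0$.*

*Suppose in addition that $\liminf C(w,v)/n>0$ for all $w,v$. Then:*

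*(b) $\kappa(v,w)\to0$ for all pairs if and only if $\delta\to0$.*

*(c) If $\delta\to0$, then $\mathcal L_{\rm B}(\hat\theta)-\mathcal L_{\rm B}(\theta^*)\to0$. The converse holds if $d\ge V$, or if $S^\circ$ is within $o(1)$ of a matrix of rank at most $d-1$.*

*Proof.* By Theorem 6, $\delta\to0$ is equivalent to $D\to0$.

(a) If $D\to0$, use (2). Conversely, let $\mathbf t_w$ and $\mathbf c_v$ be the same unit vector, and set all other embeddings to zero. Since the entries of $D$ sum to zero, (2) becomes

$$
\Delta\mathcal L(\theta)=-K\log\Big(\frac{1+e}2\Big)D(w,v).
$$

Hence every entry of $D$ tends to zero.

(b) Since $\sum_vC(w,v)\le2cf_n(w)$, the additional assumption keeps $p$ and $q$ bounded away from zero. If $D\to0$, then $R\to1$ entrywise and $\kappa\to0$. If $\kappa\to0$, Theorem 3 gives $h\to0$ for all pairs, and (5) gives $\delta\to0$.

(c) Regard the objectives as functions of the score matrix, which ranges over the closed set of matrices of rank at most $d$. For large $n$, the entries of $C/n$ and $N_{\rm B}/n$ lie in a fixed compact subset of $(0,\infty)$. The entries of $N_{\rm I}$ are positive, because every word occurs infinitely often. Both objectives are thus coercive, and the minimizers exist.

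If $D\to0$, the coercivity is uniform in $n$, so both optimal score matrices stay bounded. As in Lemma 4 of Kaji and Kobayashi (2017), optimality gives

$$
0\le\mathcal L_{\rm B}(\hat\theta)-\mathcal L_{\rm B}(\theta^*)\le\Delta\mathcal L(\hat\theta)-\Delta\mathcal L(\theta^*).
$$

The right side tends to zero by (2).

For the converse, let $E$ be the matrix with a single entry $1$ at $(w,v)$. Under either dimension condition, $S^\circ+\epsilon E$ is within $o(1)$ of a feasible score matrix for every fixed real $\epsilon$. Both objectives are Lipschitz in the scores, uniformly in $n$.

Taking $\epsilon=0$ gives $\mathcal L_{\rm B}(\theta^*)-\mathcal L_{\rm B}(S^\circ)\to0$. If the optimality gap vanishes, the score matrix $\hat S$ of $\hat\theta$ therefore satisfies $\mathcal L_{\rm B}(\hat S)-\mathcal L_{\rm B}(S^\circ)\to0$. Each summand of $\mathcal L_{\rm B}$ is strictly convex, is minimized at the corresponding entry of $S^\circ$, and has coefficients in a compact subset of $(0,\infty)$. Hence $\hat S-S^\circ\to0$. The optimality of $\hat S$ now yields

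$$
\mathcal L_{\rm I}(S^\circ+\epsilon E)\ge\mathcal L_{\rm I}(\hat S)-o(1)=\mathcal L_{\rm I}(S^\circ)-o(1). \tag{6}
$$

By (2), the derivative of the left side at $\epsilon=0$ is $g=KD(w,v)\sigma(S^\circ_{w,v})$, where $\sigma$ is the sigmoid function. The second derivative is bounded by a constant $M$. Using both signs of $\epsilon$ in (6) gives $\limsup|g|\le M|\epsilon|/2$ for every $\epsilon\ne0$, so $g\to0$. Since $S^\circ$ is bounded, $D(w,v)\to0$. ∎

The condition $\delta\to0$ holds whenever the relative frequencies converge. By the ergodic theorem, it holds almost surely for every stationary source, whatever the dependence between positions.

### 3.6 Mini-batch SGNS

Lemmas 1 and 2 allow both sequences to increase in the same step. Theorem 3 therefore holds with the same proof for mini-batch SGNS with arbitrary batch sizes. Here $i$ indexes the batches, and $h$ is measured at their ends. In this setting $\kappa(v,w)=0$ exactly when $h(v,w)=0$, since proportional counts give proportional rows of $N_{\rm I}$.

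Forgetting old counts does not change the sign. Suppose that the counts are multiplied by $\rho\in(0,1]$ before each batch is added. Equivalently, $q_i$ is computed from the non-decreasing counts $\tilde f_i$ that give batch $j$ the weight $\rho^{-j}$. With the corresponding normalizer $\tilde Z_i$,

$$
N_{\rm I}(w,v)=\sum_i\frac{\rho^i}{\tilde Z_i}\,\tilde f_i(v)^\alpha\big(\tilde f_i(w)-\tilde f_{i-1}(w)\big).
$$

The weights $\rho^i/\tilde Z_i$ are non-increasing. After rescaling, the proof of Theorem 3 with $\eta=0$ gives $\kappa\ge0$. Letting $\rho\to0$ covers the variant that computes a separate noise distribution for each batch.

## 4 Replay SGNS

When the batch objective is wanted on a drifting text, it can be recovered with one additional example per word. Let $P_j(\theta)=\sum_{0<|l|\le c}\ell(s_{w_j,w_{j+l}})$ be the positive loss at position $j$. Let $F_i=Z_i-Z_{i-1}$, the increment already used by the adaptive unigram table of Kaji and Kobayashi.

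**Algorithm 1.** At position $i$, update the counts and form two weighted losses.

1. Draw $v\sim q_i$, and give the weight $Z_i$ to $P_i+K\ell(-s_{w_i,v})$.
2. If $i>1$, draw an earlier position $J$ uniformly from a reservoir of windows (Vitter, 1985). Give the weight $(i-1)F_i$ to $P_J+K\ell(-s_{w_J,w_i})$.

The second step replays an old window with the *current word* as its negative sample.

**Proposition 8.** *For every text, dimension and fixed $\theta$, the expected sum of the weighted losses up to position $n$ equals $nZ_n\mathcal L_{\rm B}(\theta)$.*

*Proof.* We have

$$
nZ_n\mathcal L_{\rm B}(\theta)=\sum_{j\le n}\Big[Z_nP_j+K\sum_vf_n(v)^\alpha\ell(-s_{w_j,v})\Big].
$$

Passing from $n-1$ to $n$ adds the term $j=n$, which is the expectation of step 1. It also increases each earlier term by $F_n[P_j+K\ell(-s_{w_j,w_n})]$. The sum of these increases is the expectation of step 2. ∎

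Old positive pairs must gain weight in any exact scheme of this kind. Suppose that the cumulative expected weights never decrease and equal $\lambda_n(C,KN_{\rm B})$ at every $n$, with $\lambda_n>0$. For an earlier word $u\ne w_n$, the entry $N_{\rm B}(u,u)$ shrinks by the factor $Z_{n-1}/Z_n$. This forces $\lambda_n/\lambda_{n-1}\ge Z_n/Z_{n-1}>1$, and Algorithm 1 attains equality.

## 5 Examples

### 5.1 A newly emerged word

Let $\alpha=1$ and $d\ge V$, and draw words independently. An old word $v$ has probability $\mu$ throughout. A new word $w$ has probability $0$ up to position $\tau n$ and probability $\nu$ afterwards, where $0<\tau<1$. With $I=\int_\tau^1\nu(t-\tau)t^{-1}dt$, the law of large numbers gives

$$
\frac1n\begin{pmatrix}N_{\rm I}(v,v)&N_{\rm I}(v,w)\\N_{\rm I}(w,v)&N_{\rm I}(w,w)\end{pmatrix}\to\begin{pmatrix}\mu^2&\mu I\\\mu\nu(1-\tau)&\nu I\end{pmatrix}.
$$

Hence $\kappa(v,w)\to\log\frac1{1-\tau}$, however rare the two words are. If the new data is one tenth the size of the old data, this is $\log11\approx2.4$.

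The contraction need not be harmful. Here $C(v,v)$, $C(w,w)$ and $C(v,w)$ are asymptotic to $2cn$ times $\mu^2$, $\nu^2(1-\tau)$ and $\mu\nu(1-\tau)$, respectively. Thus $\operatorname{sep}_{\rm B}\to\log\frac1{1-\tau}$ and $\operatorname{sep}_{\rm I}\to0$. Batch SGNS separates the two words solely because one arrived late, and incremental SGNS removes exactly this effect.

### 5.2 Sharpness of the exponent

Consider the text $(ab)^M a^m b^{2m}a^m(ab)^M$ with $1\le m\le M$, and let $u_i=f_i(a)-f_i(b)$. Then $\delta=m/n$ and $h(a,b)=2\delta$. Moreover, $q_i(a)-\frac12=g(u_i/i)$ for a bounded odd function $g$ that is Lipschitz on $[-\frac12,\frac12]$. The entries of $nD$ are fixed linear combinations of

$$
\sum_ig(u_i/i)\qquad\text{and}\qquad\sum_i\dot u_i\,g(u_i/i).
$$

Outside the middle block, $|u_i|\le1$, so these positions contribute $O(\log n)$. Inside it, replacing $u_i/i$ by $2u_i/n$ costs $O(\delta^2)$ per position and $O(n\delta^3)$ in total. After this replacement, the first sum over the block vanishes by oddness. The second telescopes to $g(2\delta)-g(-2\delta)$. Therefore

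$$
\|D\|_1=O\Big(\delta^3+\frac{\log n}n\Big).
$$

Since $R=1+4D$, the same bound holds for $\kappa(a,b)$ when $\delta$ is small and $n$ is large. The exponent $3$ in Theorems 3 and 6 is thus optimal for every $\alpha$.

### 5.3 Dependence on the vocabulary

Let $\alpha<1$. Fill the odd positions by cycling through $V-2$ words. Fill the even positions with $a$ in the first half of the text and with $b$ in the second half. Then $\delta\ge\frac14-o(1)$.

For $i\ge tn$ with fixed $t>0$, the distribution $q_i$ is asymptotically uniform on the cycled words. It gives $a$ and $b$ a total mass of at most $2(V-2)^{\alpha-1}+o(1)$. Hence $\limsup_n\|D\|_1=O(V^{\alpha-1})$, and no vocabulary-free lower bound on $\|D\|_1$ in terms of $\delta$ is possible.

## 6 Related Work

The closest work is that of Kaji and Kobayashi (2017), who introduced the two objectives and bounded the moments of their difference for a stationary source. Their calculations treat distinct positions as independent. Peng et al. (2019) adapted this analysis to dynamic networks, again with means and covariances that do not depend on position. Both give sufficient conditions for agreement, and neither gives a converse or an inequality for the learned separations.

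May et al. (2017) independently developed a streaming version of SGNS with unsmoothed noise. They compared word similarities with those of batch training empirically, and left non-stationary behaviour for future work. Their vocabulary eviction is outside our model.

Equation (1) is due to Levy and Goldberg (2014). Recent analyses of the SGNS target (Freyaldenhoven, 2026; Fan, 2026) also use a fixed noise distribution. In that setting the negative counts have rank one and $\kappa$ is identically zero.

Several of our tools have classical origins. On each side of the diagonal, $B$ is a Bregman divergence, whose joint convexity was studied by Bauschke and Borwein (2001). It plays the role of a storage function in the sense of Willems (1972). For $\alpha=1$, the summation by parts reflects the positivity of the real part of the Cesàro operator (Brown et al., 1965). For $\alpha<1$ the dependence on the counts is nonlinear, and our argument uses both the concavity of the power and the monotonicity of the counts. Finally, reservoir replay is common in continual learning (Rolnick et al., 2019). Section 4 adds the choice of negative sample and weights that makes it exact for SGNS.

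## 7 Conclusion and Future Work

This paper showed that incremental negative sampling satisfies a pairwise inequality on every text. When the dimension is at least the vocabulary size, the inequality says that optimal separations can only shrink. Its quantitative form shows that, over a finite vocabulary, vanishing drift is the exact condition for the incremental and batch objectives to agree.

Two questions remain. We do not know which form of the contraction survives when the dimension is too small to fit the scores (1). We also have not determined the optimal dependence on $V$ in Theorem 6 for $\alpha<1$.

## A Proof of Theorem 5

Assume that the inequality holds for all texts over $\{u,v,w\}$. For a probability vector $\pi$, write $\Phi_a(\pi)=\phi(\pi_a)/\sum_b\phi(\pi_b)$. This is continuous on the simplex.

**Passing to rates.** Let $r(t)$, $0\le t\le1$, be a step function with values in the simplex, and let $\bar r(t)=t^{-1}\int_0^tr$. Choose texts such that

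$$
\max_i\Big\|\frac{f_i}n-\int_0^{i/n}r\Big\|_1\to0,
$$

for example by independent sampling. Then $q_{\lceil tn\rceil}\to\Phi(\bar r(t))$ uniformly for $t$ bounded away from zero. The rescaled positions of a word $a$, each with mass $1/n$, converge weakly to $r_a(t)\,dt$. Hence

$$
\frac{N_{\rm I}(a,b)}n\to\int_0^1r_a(t)\,\Phi_b(\bar r(t))\,dt ,
$$

and the principal minor of this limit on $\{v,w\}$ is non-negative.

**The function $\phi$ is a power.** Fix $\lambda>0$, $s\in(0,1)$, and a step function $y(t)$ with values in $(0,1/(1+\lambda))$. For small $|\epsilon|$, take

$$
r_v=y,\qquad r_w=(\lambda+\epsilon\mathbf 1_{[0,s]})\,y,\qquad r_u=1-r_v-r_w .
$$

Let $Q^\epsilon(t)=(\Phi_v(\bar r(t)),\Phi_w(\bar r(t)))$. Subtracting $\lambda$ times the first row from the second shows that the minor equals

$$
\epsilon\,\det\Big(\int_0^1yQ^\epsilon,\ \int_0^syQ^\epsilon\Big).
$$

It is non-negative for both signs of $\epsilon$, and $Q^\epsilon\to Q^0$ uniformly. The determinant therefore vanishes at $\epsilon=0$, for every $s$. Differentiating in $s$ and using continuity, we find that $Q^0(s)$ is parallel to a fixed non-zero vector. Equivalently, $\phi(\lambda\bar y(s))/\phi(\bar y(s))$ is constant in $s$, where $\bar y$ is the running average of $y$.

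Let $y$ equal $x_1$ on a short initial interval and $x_2$ afterwards, and shrink the interval. The ratio then takes the same value at $x_1$ and $x_2$. Thus there is a function $G$ such that

$$
\phi(\lambda x)=G(\lambda)\phi(x)\qquad\text{for }0<x<\frac1{1+\lambda}.
$$

Taking $x$ small shows that $G$ is continuous and multiplicative, so $G(\lambda)=\lambda^\alpha$ for some real $\alpha$. It follows that $\phi(x)/x^\alpha=\phi(x')/x'^\alpha$ whenever $x,x'>0$ and $x+x'<1$. Comparing any two points with a small third point shows that $\phi(x)/x^\alpha$ is constant on $(0,1)$. Continuity and $\phi(0)=0$ give $\phi(x)=\phi(1)x^\alpha$ with $\alpha>0$.

**The exponent is at most one.** Suppose $\alpha>1$, and consider the text $u^Mv^jw^mv^{m-j}$ with $0<j<m$. As $M\to\infty$, the quantities $M^\alpha N_{\rm I}(v,v)$ and $M^\alpha N_{\rm I}(w,w)$ both tend to $\sum_{l\le m}l^\alpha$. Also,

$$
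M^\alpha N_{\rm I}(w,v)\to mj^\alpha,\qquad M^\alpha N_{\rm I}(v,w)\to(m-j)m^\alpha .
$$

Now let $m\to\infty$ with $j/m\to\alpha/(1+\alpha)$. Then

$$
e^{-\kappa(v,w)}\to\alpha^\alpha(1+\alpha)^{1-\alpha}.
$$

The strict AM–GM inequality gives $(1+\alpha)^{1-1/\alpha}<(1-\frac1\alpha)(1+\alpha)+\frac1\alpha=\alpha$, so the limit exceeds $1$. Hence $\kappa<0$ for some finite text, a contradiction. ∎

## B Remaining Bounds in Theorem 6

**Upper bound.** The triangle inequality gives $\|D\|_1\le\frac1n\sum_i\|q_i-q_n\|_1$. Put $p_i=f_i/i$. Using $\sum_vp(v)^\alpha\ge1$ and the concavity of the power, we have

$$
\|q_i-q_n\|_1\le2\sum_v|p_i(v)^\alpha-p(v)^\alpha|\le2V^{1-\alpha}\|p_i-p\|_1^\alpha .
$$

By the definition of drift, $\|p_i-p\|_1\le\min\{2,\delta n/i\}$. This bound is non-increasing in $i$, so the average over $i$ is at most the stated integral.

**Lower bound for $\alpha=1$.** Let $m$ attain the maximum in Definition 3, and let $\varepsilon\in\{\pm1\}^{\mathcal W}$ be the sign vector of $f_m-mp$. Define

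$$
\xi(v)=\varepsilon(v)-\varepsilon\cdot p,\qquad U_i=\xi\cdot f_i .
$$

Then $|\xi(v)|\le2$, $U_0=U_n=0$, $U_m=\delta n$ and $|\dot U_i|\le2$. Since $\xi^\top N_{\rm B}\xi=0$, summation by parts gives

$$
n\,\xi^\top D\xi=\sum_{i=1}^n\frac{U_i\dot U_i}i\ge\sum_{i=1}^n\frac{U_i^2-U_{i-1}^2}{2i}=\sum_{i=1}^{n-1}\frac{U_i^2}{2i(i+1)}\ge\frac1{2n^2}\sum_{i=1}^{n-1}U_i^2 .
$$

The sequence $U_i$ returns from $\delta n$ to $0$ in steps of size at most $2$. Therefore

$$
\sum_{i=1}^{n-1}U_i^2\ge\sum_{j\ge0}(\delta n-2j)_+^2\ge\frac{(\delta n)^3}6 .
$$

It follows that $4\|D\|_1\ge\xi^\top D\xi\ge\delta^3/12$. ∎
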